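# Auditing d-Separators: When Adaptivity Is Free in Causal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal bandit algorithm that is given a d-separator with $D$ values has regret $\tilde O(\sqrt{DT})$. We ask what it costs not to know which of several observed sets is a d-separator. For nested candidates of sizes $D_1\le\dots\le D_N$, we determine the Pareto frontier up to logarithmic factors. Nontrivial regret bounds $B_1\le\dots\le B_N$ can be guaranteed simultaneously if and only if
$$B_j\gtrsim\sqrt{D_jT}\qquad\text{and}\qquad B_1B_j\gtrsim T\sqrt{M_jD_j}.$$
Here $M_j\le D_j$ measures the control that the action has over the $j$th candidate. Regret balancing requires $B_1B_j\gtrsim TD_j$ instead. When the actions are treatment rules, it follows that adaptivity is free: one algorithm matches the rate of an oracle that knows how many covariates to adjust for. For candidates that are not nested, we obtain a Pareto optimal rate that is logarithmic in their number.

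## 1 Motivation

A causal assumption lets an experimenter learn about one intervention from the outcomes of another. A stronger assumption gives faster learning, and is more likely to be false. We would like to learn at the speed of the strongest assumption that is true, without being told which one it is.

### Hasn't this been ruled out?

Bilodeau, Wang and Roy (2022) posed this question for the assumption that an observed variable $Z$ d-separates the action from the reward. They proved that no algorithm is minimax optimal both with and without that assumption. Their algorithm, HAC-UCB, adapts partially by testing it. Liu, Attias and Roy (2024) then showed that generic regret balancing improves on HAC-UCB and attains the optimal trade-off.

These results suggest that adaptivity has a polynomial price, and that testing the assumption gains nothing over balancing. However, both concern a single fallback, in which nothing at all is assumed.

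### Why should the fallback matter?

Suppose each action is a rule that assigns a treatment from a patient's covariates. The treatment and all the covariates together d-separate the rule from the outcome. The experimenter's doubt is about *which* covariates confound treatment and outcome. Omitting a confounder can give linear regret, while every unnecessary covariate multiplies the size of the separator.

We show that for this kind of doubt the polynomial price disappears, and that a suitable test is what removes it.

## 2 Which game are we playing?

### Bandits with post-action contexts

Fix a finite action set $\mathcal A$ and a finite context space $\mathcal V$. An **environment** $\nu$ gives a distribution $\nu_a$ on $\mathcal V\times[0,1]$ for each $a\in\mathcal A$. In round $t\le T$, a possibly randomized **policy** $\pi$ selects $A_t$ and observes $(V_t,Y_t)\sim\nu_{A_t}$. With $\mu_a=\mathbb E_{\nu_a}Y$, the regret is
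$$R_{\nu,\pi}(T)=T\max_a\mu_a-\mathbb E\sum_{t\le T}\mu_{A_t}.$$
As in the two papers above, the policy knows $T$ and the marginals $p_a(v)=\mathbb P_{\nu_a}[V=v]$.

### Size and control

A **candidate** is a known function $Z$ of $V$, such as a subset of its coordinates. We also write $p_a$ for the law of $Z$, and $\langle p_a,h\rangle=\sum_zp_a(z)h(z)$. The **size** of $Z$ is its number of values $|\mathcal Z|$. Its **control** is
$$M(Z)=\sum_{z\in\mathcal Z}\max_{a\in\mathcal A}p_a(z).$$
This quantity is due to McMahan and Streeter (2009). It equals $1$ if the action has no effect on $Z$, and $|\mathcal Z|$ if the action can set $Z$ at will.

Throughout, $C$ denotes a universal constant that may change between appearances.

## 3 What do we show?

1. **The frontier for nested candidates.** The conditions in the abstract are necessary (Theorem 3) and sufficient (Theorem 4). The upper bound does not depend on the number of actions or of candidates.
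2. **When adaptivity is free.** All the rates $\sqrt{D_jT}$ can be guaranteed together exactly when $M_j\lesssim D_1$ for every $j$. This holds whenever the smallest candidate intercepts every directed path from the action to the contexts.
3. **Unknown d-separators.** For $N$ arbitrary candidates, one policy has regret $O\big(\sqrt{M(V)D_jT}\,\log(2NT)\log(2T)\big)$ whenever $V$ and the $j$th candidate are d-separators (Theorem 5). This rate is Pareto optimal in general. For a binary treatment it is the oracle rate, up to logarithms.

## 4 What structure are we adapting to?

### Existing results

Given a d-separator $Z$, C-UCB has regret $\tilde O(\sqrt{|\mathcal Z|T})$ (Lu et al., 2020; Bilodeau et al., 2022). Drazkowski et al. (2026) obtain $O(\sqrt{\min\{|\mathcal A|,|\mathcal Z|\}T})$. McMahan and Streeter (2009) obtain $O(\sqrt{M(Z)T\log|\mathcal A|})$, which Eldowa et al. (2024) refine. For treatment rules, $\log|\mathcal A|$ can be as large as the number of covariate patterns. Applying this last bound to $V$ then gives no benefit from a smaller separator.

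Aggregation methods (Agarwal et al., 2017; Cutkosky et al., 2021) combine suitable algorithms with regrets $\sqrt{D_1T}$ and $\sqrt{D_2T}$ along the curve $B_1B_2\approx D_2T$. Liu et al. (2024) show that this curve is optimal for the assumption-free fallback, where $D_2=|\mathcal A|$. Polynomial prices are also known for linear bandits (Zhu and Nowak, 2022), general contextual bandits (Marinov and Zimmert, 2021), and an unknown number of reward parents (Shahverdikondori et al., 2025).

The closest positive result is by Foster, Krishnamurthy and Luo (2019). They use the fact that a $d$-dimensional squared error can be estimated from about $\sqrt d$ samples (Kong and Valiant, 2018). This gives model selection in linear contextual bandits at rate $d^{1/3}T^{2/3}$, under an eigenvalue condition and without known marginals. The same fact underlies adaptive confidence sets (Robins and van der Vaart, 2006), and we use it too. Our main new ingredient is a test that uses only near-optimal actions and has the optimal dependence on control.

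### Benign and screened environments

**Definition 1.** An environment is **benign for $Z$** if there is $\theta:\mathcal Z\to[0,1]$ with $\mathbb E_{\nu_a}[Y\mid Z]=\theta(Z)$ almost surely for every $a$. It is **screened by $Z$** if there is such a $\theta$ with $\mathbb E_{\nu_a}[Y\mid V]=\theta(Z)$.

The first property is the conditionally benign property of Bilodeau et al., imposed only on means. An environment screened by $Z$ is benign for both $Z$ and $V$.

A **chain** is a sequence of candidates $Z_1,\dots,Z_N=V$, each a function of the next. Let $\mathcal E_j$ be the set of environments with the given marginals that are screened by $Z_j$. Then $\mathcal E_1\subseteq\dots\subseteq\mathcal E_N$.

The problem of Bilodeau et al. is the chain $Z_1=Z$, $Z_2=(A,Z)$. There $\mathcal E_1$ is the benign class, $\mathcal E_2$ contains every environment, and $M(Z_2)=|\mathcal A|$.

### Connection to causality

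Suppose $\nu$ arises from a DAG in which the action $A$ is a root and $Y$ is a leaf. Every node other than $A$ is a function of its parents and of independent noise. Hidden nodes are allowed, and $V$ is a set of observed nodes other than $A$ and $Y$. If $Z\subseteq V$ d-separates $Y$ from $A$, then $\nu$ is benign for $Z$. If $Z$ also d-separates $Y$ from $V\setminus Z$, then it screens $\nu$.

Call the DAG a **treatment-rule graph** if $Y$ is not a child of $A$, and $V$ consists of the children $X$ of $A$ (the treatments) and their other parents (the covariates). Covariates may respond to earlier treatments, and they may share hidden causes with each other and with $Y$.

**Proposition 2.**

(a) If a set of nodes $X\not\ni A$, with $|\mathcal X|$ joint values, meets every directed path from $A$ to $Z$, then $M(Z)\le|\mathcal X|$.

(b) In a treatment-rule graph, $V$ d-separates $Y$ from $A$. Every d-separator $Z$ with $X\subseteq Z\subseteq V$ screens $\nu$.

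*Proof.* (a) Let $Z^x$ be the value of $Z$ when $X$ is set to $x$ and the noise is unchanged. By hypothesis, $Z^x$ does not depend on $a$. On the event $X=x$ we have $Z=Z^x$. Hence $p_a(z)\le\sum_x\mathbb P[Z^x=z]$ for every $a$. Sum over $z$.

(b) We use the moralization criterion (Lauritzen et al., 1990): d-separation is ordinary separation in the moral graph of the ancestors of the sets involved. For $X\subseteq Z\subseteq V$, these ancestors include all of $V$, and the neighbours of $A$ in the moral graph are exactly $V$. So $V$ separates $A$ from $Y$. A path from $Y$ to $V\setminus Z$ that avoids $Z$ extends to $A$. So if $Z$ separates $Y$ from $A$, it separates $Y$ from $\{A\}\cup(V\setminus Z)$. ∎

## 5 What stands in the way?

### Lower bounds on adaptivity

Fix nondecreasing sequences $(D_j)$ and $(M_j)$. An **instance** consists of an action set, marginals, and a chain in which $Z_j$ has size at most $D_j$ and control at most $M_j$.

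Because the classes $\mathcal E_j$ are nested, it suffices to consider regret budgets $0<B_1\le\dots\le B_N$. Call the budgets **admissible** if
$$B_j\ge\sqrt{D_jT}\quad\text{and}\quad B_1B_j\ge T\sqrt{M_jD_j}\qquad\text{for every $j$ with }B_j\le T.\tag{1}$$

**Theorem 3.**

(a) Let $3\le M_j\le D_j$ be integers. Suppose that on every instance, some policy has regret at most $B_j$ throughout $\mathcal E_j$, for all $j$. Then $(60B_j)_j$ is admissible.

(b) Let $M\ge3$ and $D\ge4$ be integers. There are marginals with $M(V)\le M$, one candidate of size $2$, and fewer than $M$ further candidates of size at most $D$, with the following property. Suppose a policy has regret at most $B$ whenever the first candidate screens, and at most $B'$ whenever one of the others screens. If $0<B\le B'\le T/32$, then $BB'\ge TM\sqrt D/4608$.

The candidates in (b) are not required to be nested. We prove both parts in Section 8.

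## 6 Can these limits be reached?

### Upper bounds for audited elimination

**Theorem 4.** For every instance and all admissible budgets, there is a policy $\pi$ such that
$$R_{\nu,\pi}(T)\le C\,B_j\log^8(2T)\qquad\text{for all $j$ and all }\nu\in\mathcal E_j.$$

The next result needs neither nesting nor screening.

**Theorem 5.** Let $Z_1,\dots,Z_N$ be arbitrary candidates, of sizes $D_1,\dots,D_N$, and let $M=M(V)$. There is a policy $\pi$ such that, for every $j$ and every $\nu$ that is benign for both $V$ and $Z_j$,
$$R_{\nu,\pi}(T)\le C\sqrt{MD_jT}\,\log(2NT)\log(2T).$$

**Corollary 6.** Suppose $\nu$ arises from an unknown treatment-rule graph with treatments $X$. The set of rules $\mathcal A$ is arbitrary, and the marginals are known.

(a) For any chain of node sets $X\subseteq Z_1\subseteq\dots\subseteq Z_N=V$, one policy has regret at most $C\sqrt{|\mathcal Z_*|T}\log^8(2T)$. Here $Z_*$ is the first d-separator in the chain.

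(b) With one binary treatment and $n\ge1$ covariates, one policy has regret at most $C\sqrt{|\mathcal Z_*|T}\log(2n)\log^2(2T)$. Here $Z_*$ is the smallest d-separator among *all* subsets of $V$.

*Proof.* (a) By Proposition 2, $Z_*$ screens $\nu$, and $M(Z_j)\le|\mathcal X|\le|\mathcal Z_1|$. So the budgets $\sqrt{|\mathcal Z_j|T}$ are admissible.

(b) By Proposition 2, $M(V)\le2$ and $\nu$ is benign for $V$. The claim is trivial if $|\mathcal Z_*|>T$. Otherwise, discard constant variables and apply Theorem 5 to the subsets with at most $T$ joint values. There are at most $(n+2)^{\log_2T}$ of them. ∎

## 7 How does the algorithm work?

### Why an audit is affordable

Suppose all surviving actions are $O(\varepsilon)$-optimal, and we estimate their values using a small candidate. Before eliminating any of them, we check the estimates against a large candidate, with size $D$, control $M$ and budget $B$.

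Relearning the values from the large candidate takes about $D/\varepsilon^2$ rounds. We show that checking them takes only about $\sqrt{MD}/\varepsilon^2$ rounds. Each round costs $O(\varepsilon)$ regret, and checks can stop once $\varepsilon<B/T$. The total cost is therefore about $T\sqrt{MD}/B$, which (1) bounds by $B_1$.

### Three standard tools

Let $L$ be a positive integer. The first tool is a logarithmic design, of the kind used for policy elimination by Dudík et al. (2011).

**Lemma 7 (design).** Let $(f_a)_{a\in S}$ be finitely many nonnegative functions on a finite set. Let $U$ be the union of their supports, and let $\omega>0$ on $U$. There is a distribution $\lambda$ on $S$ such that $c=\sum_a\lambda_af_a$ is positive on $U$ and
$$\sum_{z\in U}\omega(z)\frac{f_b(z)}{c(z)}\le\sum_{z\in U}\omega(z)\qquad\text{for all }b\in S.$$

*Proof.* Maximize $\sum_U\omega\log c$ over $\lambda$. The maximum is attained and finite, so $c>0$ on $U$. The derivative towards the point mass at $b$ is $\sum_U\omega(f_b-c)/c$, and it must be nonpositive. ∎

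**Lemma 8 (fit).** Let $\nu$ be benign for $Z$, with function $\theta$. Play $n$ independent actions drawn from $\lambda$, and let $q=\sum_a\lambda_ap_a$. Let $g(z)$ be the average reward in the rounds with $Z=z$, or $1/2$ if there are none. Set
$$w(z)=\min\Big\{1,\sqrt{8L/(nq(z))}\Big\}.$$
With probability at least $1-3|\mathcal Z|e^{-L}$, we have $|g-\theta|\le w$ everywhere.

*Proof.* Only values with $nq(z)>8L$ matter. By the Chernoff bound, such a value occurs at least $nq(z)/2$ times, except with probability $e^{-L}$. Hoeffding's inequality then gives $|g(z)-\theta(z)|\le\sqrt{L/(nq(z))}$, except with probability $2e^{-L}$. ∎

**Lemma 9 (squared norms).** Let $(Z_t,r_t)$ be i.i.d., with $Z_t\sim q$, $|r_t|\le1$ and $h(z)=\mathbb E[r_t\mid Z_t=z]$. Let $\Pi$ be the orthogonal projection onto a known subspace of $L^2(q)$ of dimension at most $\kappa$, where $\kappa\ge1$. Put $F=\|\Pi h\|_q^2$. From $16Lm$ samples one can compute $\hat F$ such that, with probability at least $1-e^{-L}$,
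$$|\hat F-F|\le F/2+6\sqrt\kappa/m.$$

*Proof.* Let $e(z)$ be the vector of values at $z$ of an orthonormal basis of the subspace. The vector $\xi_t=r_te(Z_t)$ satisfies $\|\mathbb E\xi_t\|^2=F$, and its covariance satisfies $\Sigma\preceq I$.

The inner product of two independent averages of $m$ such vectors has mean $F$. Its variance is
$$\frac{2(\mathbb E\xi_t)^\top\Sigma\,\mathbb E\xi_t}{m}+\frac{\operatorname{tr}\Sigma^2}{m^2}\le\frac{2F}m+\frac\kappa{m^2}.$$
By Chebyshev's inequality, with probability at least $3/4$ its error is at most
$$2\sqrt{2F/m}+2\sqrt\kappa/m\le F/2+6\sqrt\kappa/m.$$
Take the median of $8L$ independent copies and apply Hoeffding's inequality. ∎

### The audit

Until the proof of Theorem 5, let $L=\lceil10\log_2(2T)\rceil$. The audit receives:

- a set of actions $S$;
- a candidate $Z$, of size at most $D\le T$ and control at most $M$;
- an accuracy $\varepsilon\in[1/T,1]$;
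- a prediction $g:\mathcal Z\to[0,1]$;
- a tolerance $w:\mathcal Z\to[0,1]$ and a number $\sigma\le\varepsilon/8$, with $\langle p_a,w^2\rangle\le\sigma^2$ for all $a\in S$.

A **level** is a number $\alpha\in\{1/2,1/4,\dots\}$ with $\alpha\ge\varepsilon/(8D)$. For each level, define
$$E_{a,\alpha}=\{z:\alpha<p_a(z)\le2\alpha\},\qquad U_\alpha=\bigcup_{a\in S}E_{a,\alpha}.$$
Let $\lambda_\alpha$ be the design from Lemma 7 for the indicators of the sets $E_{a,\alpha}$, with $\omega=1$.

A **probe** $(a,\alpha,m)$ plays the single action $a$ for $16Lm$ rounds and records the residuals $r=Y-g(Z)$. It rejects if either of two tests does.

- *Scan test.* Reject if some value $z$, seen $n_z\ge1$ times, has average residual exceeding $w(z)+\sqrt{L/(2n_z)}$ in absolute value.
- *Collision test.* Apply Lemma 9 in $L^2(p_a)$ to the functions supported on $E_{a,\alpha}$, with $\kappa=1/\alpha$. Reject if $\hat F>\tfrac32\sigma^2+6/(m\sqrt\alpha)$.

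Put
$$\Lambda=6144L^2\Big(\frac{\sqrt{MD}}{\varepsilon^2}+\frac{D\sigma^2}{\varepsilon^4}\Big).$$
For every level $\alpha$ and every $m\in\{1,2,4,\dots\}$ with $m\le\min\{2L\Lambda,\,256D/\varepsilon^3\}$, the **audit** draws $\lceil2L^2\Lambda/m\rceil$ independent actions $a\sim\lambda_\alpha$. It runs the probe $(a,\alpha,m)$ for each of them. It accepts if no probe rejects.

Replaying a few random actions concentrates the samples on few values, which produces more collisions than a pooled sample would. The schedule over $m$ is Levin's work investment strategy (see Goldreich, 2017). The second term of $\Lambda$ pays for the tolerance, as in tolerant distribution testing (Canonne et al., 2022).

**Lemma 10 (audit).** The audit plays only actions in $S$, for a predetermined number of rounds that is at most $64L^5\Lambda$. Suppose this number is at most $T$, and $\nu$ is benign for $Z$ with function $\theta$. Let $h=\theta-g$.

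(a) If $|h|\le w$ everywhere, the audit accepts with probability at least $1-T^{-2}$.

(b) If $|\langle p_b,h\rangle|>\varepsilon$ for some $b\in S$, the audit rejects with probability at least $1-T^{-2}$.

*Proof.* Since $D\le T$ and $\varepsilon\ge1/T$, there are at most $L$ levels, and at most $L$ powers of two in $[1,256D/\varepsilon^3]$. Each pair $(\alpha,m)$ uses at most $16Lm\cdot4L^2\Lambda/m$ rounds. This proves the length bound.

(a) By Hoeffding's inequality, a scan test rejects with probability at most $2De^{-L}$. In a collision test, $F\le\langle p_a,h^2\rangle\le\sigma^2$, so by Lemma 9 it rejects with probability at most $e^{-L}$. There are at most $T$ probes, and $3T^2e^{-L}\le T^{-2}$.

(b) *Step 1: the discrepancy is large on one level.* Let
$$H=\{z:|h(z)|>\max(2w(z),\varepsilon/4)\}.$$
We have $\langle p_b,|h|\rangle>\varepsilon$. Values outside $H$ contribute at most $2\sigma+\varepsilon/4\le\varepsilon/2$ to this sum. Values that lie in no $E_{b,\alpha}$ have $p_b(z)\le\varepsilon/(4D)$, so they contribute at most $\varepsilon/4$. Since $p_b\le2\alpha$ on $E_{b,\alpha}$, some level satisfies
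$$\alpha\sum_{z\in E_{b,\alpha}\cap H}|h(z)|\ge\frac{\varepsilon}{8L}.\tag{2}$$
Fix this level and put $u=|U_\alpha|$. Then $u\le D$ and $u\alpha\le M$, so
$$u\sqrt\alpha\le\sqrt{MD}.\tag{3}$$

*Step 2: a random action sees part of the discrepancy.* Define
$$F_a=\alpha\sum_{z\in E_{a,\alpha}\cap H}h(z)^2\in[0,1],\qquad c(z)=\lambda_\alpha\{a:z\in E_{a,\alpha}\}.$$
The design gives $\sum_{z\in E_{b,\alpha}}1/c(z)\le u$. By (2) and Cauchy–Schwarz,
$$\frac{\varepsilon^2}{64L^2}\le\alpha^2u\sum_{z\in U_\alpha\cap H}c(z)h(z)^2=\alpha u\,\mathbb E_{a\sim\lambda_\alpha}F_a.\tag{4}$$

*Step 3: a long enough probe rejects.* Fix $a$ with $F_a>0$.

First suppose $m\ge16/(\alpha\varepsilon^2)$. Choose $z\in E_{a,\alpha}\cap H$. Its expected count in the probe is at least $256L/\varepsilon^2$. Except with probability $3e^{-L}$, we have $n_z\ge128L/\varepsilon^2$, and the average residual is within $\sqrt{L/(2n_z)}\le\varepsilon/16$ of $h(z)$. Since $|h(z)|-w(z)>\varepsilon/8$, the scan test then rejects.

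Next suppose $F_a>6\sigma^2$ and $m\ge48/(\sqrt\alpha F_a)$. The collision test has $F\ge F_a>3\sigma^2+24/(m\sqrt\alpha)$. By Lemma 9 it rejects, except with probability $e^{-L}$.

So the probe rejects with probability at least $1-3e^{-L}$ whenever $m\ge m(a)$, where
$$m(a)=\begin{cases}16/(\alpha\varepsilon^2)&\text{if }0<F_a\le6\sigma^2,\\ \min\{16/(\alpha\varepsilon^2),\ 48/(\sqrt\alpha F_a)\}&\text{if }F_a>6\sigma^2.\end{cases}$$
In both cases $1\le m(a)\le128D/\varepsilon^3$, and
$$m(a)F_a\le96\Big(\frac1{\sqrt\alpha}+\frac{\sigma^2}{\alpha\varepsilon^2}\Big).$$
Set $m(a)=\infty$ when $F_a=0$. Combining the last display with (4) and (3) gives
$$\mathbb E_{a\sim\lambda_\alpha}\frac1{m(a)}\ge\Big[6144L^2\Big(\frac{u\sqrt\alpha}{\varepsilon^2}+\frac{u\sigma^2}{\varepsilon^4}\Big)\Big]^{-1}\ge\frac1\Lambda.$$

*Step 4: the schedule contains such a probe.* Round each finite $m(a)$ up to a power of two, $\bar m(a)\le256D/\varepsilon^3$. Then
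$$\sum_m\frac{\lambda_\alpha\{\bar m=m\}}m\ge\frac1{2\Lambda}.$$
The sum has at most $L$ terms, so some $m$ has $\lambda_\alpha\{\bar m=m\}\ge m/(2L\Lambda)$. In particular $m\le2L\Lambda$, so the audit uses this $m$.

Its $\lceil2L^2\Lambda/m\rceil$ draws all miss $\{\bar m=m\}$ with probability at most $e^{-L}$. Apply Step 3 to the first draw that hits this set. The audit accepts with probability at most $4e^{-L}\le T^{-2}$. ∎

### Adapting with an audit

**Audited elimination.** Start with $S=\mathcal A$, $\varepsilon=1$ and $d=D_1$. Repeat the following *attempt* until round $T$.

1. **Choose the candidates.** Let $J$ be the largest index with $B_J\le\varepsilon T$. If there is none, play any action in $S$ for all remaining rounds. Let $i$ be the largest index with $i\le J$ and $D_i\le d$.
2. **Fit with $Z_i$.** Put $\sigma^2=(\varepsilon^2/64)\sqrt{D_i/D_J}$. Take $\lambda$ from Lemma 7 for the laws of $Z_i$ under the actions in $S$, with $\omega=1$. Compute $g$ and $w$ as in Lemma 8, using $n=\lceil8LD_i/\sigma^2\rceil$ rounds.
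3. **Audit with $Z_J$.** Regard $g$ and $w$ as functions of $Z_J$, and run the audit with $D=D_J$ and $M=M_J$.
4. **Update.** If the audit rejects, double $d$. Otherwise, keep only the $a\in S$ with $\langle p_a,g\rangle\ge\max_{b\in S}\langle p_b,g\rangle-2\varepsilon$, and halve $\varepsilon$.

### Proof of Theorem 4

The audit's inputs are valid in every environment. The design gives $\langle p_a,w^2\rangle\le8LD_i/n\le\sigma^2\le\varepsilon^2/64$ for $a\in S$. Admissibility gives $1\ge\varepsilon\ge B_J/T\ge\sqrt{D_J/T}$, so $D_J\le T$ and $\varepsilon\ge1/T$.

Fix $\nu\in\mathcal E_j$. We may assume $B_j\le T$. Call an attempt *early* if $\varepsilon\ge B_j/T$. An early attempt has $J\ge j$, so $\nu$ is benign for $Z_J$. Say that a completed early attempt *fails* if either

- it accepts, although $|\mu_a-\langle p_a,g\rangle|>\varepsilon$ for some $a\in S$; or
- it rejects, although $d\ge D_j$.

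Lemma 10(b) bounds the probability of the first event. If $d\ge D_j$, then $i\ge j$, so the same reward function serves for $Z_i$ and $Z_J$. Lemmas 8 and 10(a) therefore bound the probability of the second. Given the past, an attempt fails with probability at most $3T^{-2}$. There are at most $T$ attempts, so failures contribute at most $3$ to the regret. Assume from now on that none occurs.

An accepted early attempt retains every optimal action, and leaves only actions with gap at most $4\varepsilon$. Hence every action played in an early attempt has gap at most $8\varepsilon$. If the early attempts end before round $T$, all survivors have gap at most $8B_j/T$. The set $S$ never grows and is never empty, so all later rounds together cost at most $8B_j$.

During the early attempts, $d$ doubles only while $d<D_j$. So $D_i\le d\le2D_j$, and there are at most $2\log_2T+3$ early attempts. By Lemma 10, each lasts at most
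$$CL^7\,\frac{\sqrt{M_JD_J}+\sqrt{D_iD_J}}{\varepsilon^2}$$
rounds. Multiply by $8\varepsilon$, and use $\varepsilon\ge B_J/T$ and (1). The regret of one attempt is at most
$$CL^7\Big(\frac{T\sqrt{M_JD_J}}{B_J}+\frac{T\sqrt{D_iD_J}}{B_J}\Big)\le CL^7\big(B_1+\sqrt{2D_jT}\big)\le CL^7B_j.$$
Summing over the early attempts completes the proof. ∎

### Proof of Theorem 5

Now let $L=\lceil10\log_2(2NT)\rceil$ and $B_k=\sqrt{MD_kT}$. We use the same loop, starting from $d=1$, with a different attempt. Put
$$\eta=\varepsilon^2/M,\qquad\mathcal J=\{k:B_k\le\varepsilon T\}=\{k:D_k\le\eta T\}.$$
If $\mathcal J$ is empty, play any action in $S$ for all remaining rounds.

Apply Lemma 7 to the laws of $V$, with $\omega=\max_{a\in S}p_a$. Let $q=\sum_a\lambda_ap_a$ and $\ell_a=p_a/q$. Then $\|\ell_a\|_q^2\le\sum_v\omega(v)p_a(v)/q(v)\le M$. Let $P$ be the orthogonal projection in $L^2(q)$ onto $\operatorname{span}\{\ell_a:a\in S\}$. Let $\mathcal F_k$ be the image under $P$ of the functions of $Z_k$. It has dimension at most $D_k$.

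Every action in the attempt is drawn independently from $\lambda$.

1. **Fit.** Use one batch of $n=\lceil48Ld/\eta\rceil$ rounds to compute the fit $g_i$ of Lemma 8 for every $i\in\mathcal J$.
2. **Test.** Use one fresh batch of $16Lm$ rounds, where $m=\lceil48\sqrt{2\eta T}/\eta\rceil$. For all $i,k\in\mathcal J$, apply Lemma 9 to the residual $Y-g_i(Z_i)$ and the subspace $\mathcal F_k+\operatorname{span}\{Pg_i\}$. Call the squared norm $F_{ik}$ and its estimate $\hat F_{ik}$.
3. **Decide.** If some $i$ has $\hat F_{ik}\le3\eta/8$ for all $k\in\mathcal J$, accept with $g=g_i$. Otherwise reject. Update as before.

Each subspace has dimension at most $\eta T+1\le2\eta T$. So each pair $(i,k)$ satisfies, except with probability $e^{-L}$,
$$|\hat F_{ik}-F_{ik}|\le F_{ik}/2+\eta/8.\tag{5}$$

Let $\nu$ be benign for $V$ and $Z_j$, with functions $\theta$ and $\theta_j$. For $a\in S$ we have $\langle\ell_a,\theta\rangle_q=\mu_a=\langle\ell_a,\theta_j\rangle_q$. Hence $P\theta=P\theta_j\in\mathcal F_j$. All the subspaces lie in the range of $P$, so
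$$F_{ik}\le\|P(\theta-g_i)\|_q^2,\qquad\text{with equality when }k=j.$$

Consider an early attempt, so that $j\in\mathcal J$. Except with probability $(N^2+3T)e^{-L}\le T^{-2}$, the bound (5) holds for all pairs, and the conclusion of Lemma 8 holds for $g_j$. On this event the attempt does not fail:

- If $g_i$ is accepted, then $F_{ij}\le\eta$. So $|\mu_a-\langle p_a,g_i\rangle|\le\|\ell_a\|_q\sqrt\eta\le\varepsilon$ for all $a\in S$.
- If $d\ge D_j$, then $F_{jk}\le\|\theta_j-g_j\|_q^2\le8LD_j/n\le\eta/6$ for all $k$. So $j$ passes every test, and the attempt accepts.

The accounting in the proof of Theorem 4 now applies. Using $d\le2D_j$ and $\varepsilon\ge B_j/T$, an early attempt costs at most
$$8\varepsilon(n+16Lm)\le CL\Big(\frac{MD_j}{\varepsilon}+\sqrt{MT}\Big)\le CLB_j.$$
There are at most $2\log_2T+3$ early attempts, and the later rounds cost at most $8B_j$. ∎

## 8 Where does this leave optimal adaptivity?

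### The Pareto frontier

Theorems 3(a) and 4 identify the achievable budgets with (1), up to logarithmic factors. As in earlier work, this is a worst case over marginals.

Consider two candidates and large $T$. Suppose we insist on the optimal rate $\sqrt{D_1T}$ for the smaller candidate. Up to logarithms, the regret guaranteed for the larger one is as follows.

| Method | Regret on $\mathcal E_2$ |
|---|---|
| Regret balancing | $\sqrt{D_2T}\cdot\sqrt{D_2/D_1}$ |
| Audited elimination (optimal) | $\sqrt{D_2T}\cdot\max\{1,\sqrt{M_2/D_1}\}$ |

When $M_2\asymp D_2\asymp|\mathcal A|$, we recover the frontier $B_1B_2\approx|\mathcal A|T$ of Liu et al. (2024). When $M_2\le D_1$, there is no polynomial price, however large $D_2$ is.

Theorem 3 with $M_2=D_2$ also shows that no aggregation guarantee stated only in terms of the base regret bounds can improve the first row. Such guarantees are therefore polynomially suboptimal when control is small.

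### Proof of the lower bounds

We combine a safe action, as in Bilodeau et al. (2022), with the random-sign alternatives used in goodness-of-fit testing (Ingster and Suslina, 2003; Paninski, 2008).

Fix integers $G,K\ge1$. The covariate $W$ is uniform on $[K]$, the treatment $X$ lies in $\{0\}\cup([G]\times\{\pm1\})$, and $V=(X,W)$. The safe action sets $X=0$. For $\gamma\in[G]$ and $f\in\{\pm1\}^K$, the action $(\gamma,f)$ sets $X=(\gamma,f(W))$; we say that it belongs to *group* $\gamma$. Then $V$ has size $(2G+1)K$ and control $2G+1$.

Rewards are Bernoulli. For $\Delta\le1/4$, define the following environments.

- In $\nu^0$, the mean is $1/2+\Delta$ if $X=0$, and $1/2$ otherwise.
- In $\nu^{\gamma,f}$, the mean is $1/2+2\Delta sf(W)$ if $X=(\gamma,s)$, and is as in $\nu^0$ otherwise.

**Lemma 11.** Let $0<B\le B'\le T/32$ and $\Delta=8B'/T$. If a policy has regret at most $B$ in $\nu^0$, and at most $B'$ in every $\nu^{\gamma,f}$, then $BB'\ge TG\sqrt K/512$.

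*Proof.* Fix $\gamma$, and let $N_\gamma$ count the plays in group $\gamma$. Generate their outcomes from an i.i.d. tape of pairs $(W,\zeta)\in[K]\times\{\pm1\}$. A play of $(\gamma,f')$ reads the next pair and returns $2Y-1=f'(W)\zeta$. We take $\mathbb E[\zeta\mid W]=0$ in $\nu^0$, and $\mathbb E[\zeta\mid W]=4\Delta f(W)$ in $\nu^{\gamma,f}$. This gives the correct law whichever $f'$ is played.

Put $n_0=\min\{T/2,\sqrt K/(32\Delta^2)\}$ and $n=\lfloor n_0\rfloor$. Let $Q_0$ be the law of the first $n$ pairs in $\nu^0$. Let $Q_1$ be their law in $\nu^{\gamma,f}$, averaged over uniform $f$. For independent uniform $f$ and $\tilde f$,
$$1+\chi^2(Q_1\|Q_0)=\mathbb E\Big(1+\frac{16\Delta^2}K\sum_{k\le K}f(k)\tilde f(k)\Big)^n\le\cosh\Big(\frac{16n\Delta^2}K\Big)^K\le e^{128n^2\Delta^4/K}\le e^{1/8}.$$
So the total variation distance between $Q_0$ and $Q_1$ is at most $1/4$.

The event $\{N_\gamma\le n_0\}$ is determined by these $n$ pairs, the outcomes of actions outside the group, and the policy's randomness. The last two can be generated identically in all the environments being compared.

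In $\nu^{\gamma,f}$, every action outside group $\gamma$ has gap at least $\Delta$. So the event costs at least $\Delta T/2=4B'$, and its probability is at most $1/4$. Its probability in $\nu^0$ is therefore at most $1/2$.

This holds for every $\gamma$, and every action other than the safe one has gap $\Delta$ in $\nu^0$. Hence
$$B\ge\frac{\Delta Gn_0}2=\min\Big\{2GB',\ \frac{TG\sqrt K}{512B'}\Big\}.$$
Since $B\le B'<2GB'$, the claim follows. ∎

**Proof of Theorem 3(a).** Fix $j$ with $60B_j\le T$.

*The first inequality in (1).* This is Assouad's argument. Let $K=\lfloor D_j/2\rfloor\ge D_j/3$, and let $W$ be uniform on $[K]$. Each action $f'\in\{\pm1\}^K$ sets $X=f'(W)$. Let $Z_i$ be constant for $i<j$, and $Z_i=(X,W)$ for $i\ge j$. All controls are at most $2$.

Give $Y$ a Bernoulli law with mean $1/2+\Delta Xf(W)$, where $f$ is uniform and $\Delta=\min\{1/4,\sqrt{K/T}/7\}$. Flipping one coordinate of $f$ gives a KL divergence of at most $22T\Delta^2/K\le1/2$ between the laws of the interaction. By Pinsker's inequality, each coordinate of each played action differs from $f$ with probability at least $1/4$.

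Each wrong coordinate costs $2\Delta/K$. So $B_j\ge\Delta T/2=\min\{T/8,\sqrt{KT}/14\}$. Since $B_j<T/8$, we get $B_j\ge\sqrt{D_jT}/25$.

*The second inequality in (1).* For $j=1$, it follows from the first, because $M_1\le D_1$. For $j\ge2$, use the construction of Lemma 11 with
$$G=\lfloor(M_j-1)/2\rfloor\ge M_j/4,\qquad K=\lfloor D_j/M_j\rfloor\ge D_j/(2M_j).$$
Let $Z_i=\mathbf 1\{X\ne0\}$ for $i<j$, and $Z_i=V$ for $i\ge j$. This is an instance, with $\nu^0\in\mathcal E_1$ and every $\nu^{\gamma,f}\in\mathcal E_j$. Lemma 11 gives $B_1B_j\ge T\sqrt{M_jD_j}/3072$, and $60^2>3072$. ∎

**Proof of Theorem 3(b).** Take $G=\lfloor(M-1)/2\rfloor\ge M/4$ and $K=\lfloor(D-2)/2\rfloor\ge D/5$. The candidate $\mathbf 1\{X\ne0\}$ screens $\nu^0$.

For each $\gamma$, let $Z_\gamma$ equal $(s,W)$ when $X=(\gamma,s)$, and $\mathbf 1\{X\neq0\}$ otherwise. It has at most $2K+2\le D$ values, and it screens every $\nu^{\gamma,f}$. Apply Lemma 11, with $G\sqrt K\ge M\sqrt D/9$. ∎

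## 9 Conclusions

- For nested candidates, the price of adaptivity depends on how much control the action has over the larger candidates.
- For treatment rules, control is at most the number of treatment combinations. Adapting to a nested list of possible confounders then costs only logarithmic factors.
- For a binary treatment, the same is true when adapting to all subsets of the covariates.
- Testing the causal assumption, as HAC-UCB proposed, can be polynomially better than regret balancing.
- Our results use known marginals and require the full context to be benign. We make no claim about computational efficiency.
- The exact logarithmic factors remain open, as does the full frontier for candidates that are not nested, or that are benign without screening.
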